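# Minimizing Total Path Length is Undecidable for a Fixed Team of Semialgebraic Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotically optimal multi-robot planners, such as dRRT\*, approach the robust optimum $c^*$ of the sum of path lengths. This work shows that the limit cannot in general be determined exactly. For one fixed team of rigid robots and one rational number $L$, it is undecidable whether a given query has $c^*\le L$, even among queries solvable with positive clearance. The robots are non-convex semialgebraic bodies that translate in three dimensions without obstacles. For the same team, computing a requested number of bits of $c^*$ is PSPACE-hard. Under an exponential-time hardness assumption, no planner converges on all such teams at a polynomial rate whose exponent is independent of the team. All three results follow from one construction, in which $c^*-L$ is polynomially related to the reciprocal of the running time plus the input value of a counter machine.

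## I. Introduction and Prior Work

Robots that share a workspace should reach their targets with little total motion. Dobson, Solovey, Shome, Halperin and Bekris [1], [2] showed that searching the tensor product of single-robot roadmaps gives plans whose total length converges to the robust optimum $c^*$. This carried the guarantee of Karaman and Frazzoli [3] over to implicit composite roadmaps. Two questions remain. Can a planner go beyond convergence and determine $c^*$? Can it converge at a rate that does not deteriorate as the team grows?

Later positive results are approximate or concern special cases. Finite roadmaps approximate the best plan of a prescribed clearance [4]. There are approximation schemes for two squares [5] and, relative to plans with clearance, for a constant number of squares or discs [6]. Exact solutions are known for two squares in a rectilinear scene under the $\ell_1$ metric [7], and for two discs without obstacles [8]. Two discs among polygons are listed as an open problem in [9].

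Feasibility is decidable for all semialgebraic robots, in polynomial time when the team is fixed [10]. The classical lower bounds need a growing number of robots [11] or obstacles [12], and they concern decidable problems. No undecidability result for total path length appears to have been published.

This work answers both questions negatively, the second one conditionally. It uses the cost and the robust optimum of [1]. The robots are connected, non-convex semialgebraic bodies translating in $\mathbb R^3$.

- For one fixed team and one rational $L$, the question $c^*\le L$ is undecidable. Only the start and target vary.
- For the same team, computing $c^*$ to $b$ bits is PSPACE-hard.
- Under Assumption E of Section IV-D, for every $\alpha$ there is a fixed team on which accuracy $\epsilon$ cannot be reached in time $\epsilon^{-\alpha}$. The assumption holds if elliptic-curve discrete logarithms require exponential time.

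The analysis in [1] uses the fact that rescheduling robots does not change their total length. The construction here exploits a related indifference. When one robot must go around another, the total length does not depend on how they share the relative motion. This effect is familiar from Barbier's theorem and from optimal motions of a segment [13] and of two discs [8]. The new observation is that such a pair is a memory cell. It can be rewritten at no cost, and a constraint on positions alone can lock it.

The remaining ingredients are classical: arithmetic by incidences, after von Staudt and Mnëv [14], the compression of infinitely many steps into finite time [15], and counter machines [16]. Unlike in undecidability results for dynamical systems [15] or light rays [17], no law of motion is imposed. The robots compute only because doing so is shortest.

## II. Problem Setup and Notation

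A *team* consists of $R$ compact connected bodies in $\mathbb R^3$, each described by polynomial inequalities with rational coefficients. Robot $i$ translates by a vector $q_i\in\mathbb C_i=[-M,M]^3$. Rescaling gives the unit cubes of [1]. A composite configuration is free if the translated bodies are pairwise disjoint.

A *query* is a pair $(S,T)$ of free configurations with rational coordinates. A trajectory $\Sigma=(\sigma_1,\dots,\sigma_R)$ from $S$ to $T$ costs $|\Sigma|=\sum_i|\sigma_i|$, the sum of Euclidean lengths. The forbidden space is compact, so every collision-free trajectory has positive clearance. The robust optimum $c^*$ of [1] is therefore the infimum of $|\Sigma|$ over collision-free trajectories.

A *counter machine* has configurations $\mu=(\mu_0,\dots,\mu_r)\in\mathbb N^{r+1}$. The entry $\mu_0\in\{1,\dots,Q\}$ is the state, and the other entries are counters. State $1$ halts. In any other state, a step adds a vector $\Delta$ to $\mu$, in one of two ways:

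- A *test state* checks whether one counter is zero. The state and the outcome determine $\Delta$, which changes each counter by at most one.
- A *branching state* chooses between two successor states and leaves the counters unchanged.

If the runs from $\mu$ have unbounded length, one of them is infinite, by König's lemma.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the machine, but not on its input or run. An *absolute* constant does not depend on the machine either. The third coordinate is called *height*, and the plane of height $0$ is identified with $\mathbb R^2$. The name of a robot also denotes its position, with coordinates $A_1,A_2,A_3$ for robot $A$.

## III. Methods for Computing in the Composite Space

Fix a counter machine. Its behavior is first expressed by rules on real signals. The signals then become small offsets in a formation of robots that travels along a convex curve.

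### A. Signals and Rules

For real $k>0$ and $\mu\in\mathbb R^{r+1}$, let
$$\mathrm{code}(k,\mu)=k^{-8}(1,k,\mu)\in\mathbb R^{r+3}.$$
A *bank* is a vector in $\mathbb R^{r+3}$. If its first entry $\lambda$ is positive, the bank can be written as $\lambda(1,k,\mu)$. Then $\lambda$ is its *scale* and $(k,\mu)$ is its *content*.

The *signals* are a scalar $u$ and the entries of five vectors $w,y^0,y^1,v^0,v^1\in\mathbb R^{r+3}$. The scalar $u$ is a decreasing clock, and machine time $k$ occurs at $u=1/k$. The banks $y^0,y^1$ hold machine configurations in turn, and $v^0,v^1$ lock them. The vector with entries $w_j-u$ is the *input bank*.

A bank is *live* if
$$u>0,\qquad \lambda>0,\qquad |1/u-k|<\tfrac34,\qquad \mu_0>\tfrac12 .$$
The rules, for $b\in\{0,1\}$, are as follows.

- **(R1)** If the input bank is live, then $y^0$ equals it.
- **(R2)** If $y^b$ is live, then every entry of $v^b$ equals $u$.
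- **(R3)** If $y^b$ is live with content $(k,\mu)$, if $\frac13<1/u-k<\frac23$, and if $\mu_0$ is at distance less than $\frac12$ from a non-halting state, then $y^{1-b}=\mathrm{code}(k+1,\mu+\Delta)$ for a step $\Delta$ allowed in that state. A tested counter is read as zero below $\frac12$ and as nonzero above $\frac12$. At exactly $\frac12$ nothing is required.
- **(R4)** If $y^b$ is live, then $\mu_0\ge\frac32$.

Read each rule separately for every entry, state and test outcome, and clear the positive denominators. It then has the form
$$p_1>0,\ \dots,\ p_e>0\quad\Longrightarrow\quad p_0=0,$$
where $e$ and the degrees of the polynomials are bounded by absolute constants. In (R4), the hypotheses include $\mu_0<\frac32$, and $p_0=1$. At a branching state the two alternatives differ only in the state entry, for which $p_0$ is the product of the two equations.

The *value* of the rule is $p_0\prod_{i\ge1}\max(p_i,0)^3$. This is a $C^2$ function of the signals that vanishes exactly when the rule holds.

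### B. A Program for the Rules

The rule values can be computed by a straight-line program. Its first *variables* are the signals. Every later variable is $x_c=x_a+x_b$ or $x_c=f(x_a)$, where $f$ is a $C^2$ piecewise polynomial with rational data. Products are obtained from $2xy=(x+y)^2-x^2-y^2$.

Let $H=Q+2$. Choose an integer $P$ such that all variables lie in $[-P+1,P-1]$ whenever all signals lie in $[-H,H]$. Alter each $f$ outside $[-P+1,P-1]$, keeping it $C^2$, so that $f(x)=x$ for $|x|\ge P$.

The program still computes the rule values for signals in $[-H,H]$. In addition, if all signals are at least $P$, then all variables are at least $P$ and depend linearly on the signals. The symmetric statement holds for $-P$.

Finally, fix a nonincreasing $C^3$ piecewise polynomial $\chi$ with rational data such that
$$\chi(t)=P+1\ \ (t\le1),\qquad \chi(t)=3-t\ \ (2\le t\le4),\qquad \chi(t)=-P-1\ \ (t\ge5).$$

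### C. Robots, Walls and Links

Let $\bar F(t)=\frac23|t|^{3/2}$. Let $F$ agree with $\bar F$ on $I=[\frac9{16},\frac{144}{25}]$ and continue along the tangent lines on both sides. Then $F<\bar F$ outside $I$. The slope $F'$ is Lipschitz and nondecreasing, with values in $[\frac34,\frac{12}5]$.

Put $\gamma(t)=(t,F(t))$, and let $\ell$ be the length of $\gamma$ over $[0,6]$. On $I$, arc length has the primitive $\frac23(1+t)^{3/2}$. Both $\sqrt t$ and $\sqrt{1+t}$ are rational at the ends of $I$, so $\ell$, $\gamma(0)$ and $\gamma(6)$ are rational.

The construction uses two small positive rationals $\eta$ and $\rho$, fixed in Section IV. The query is determined by a vector $\nu\in[0,1]^{r+3}$. There are three kinds of robots.

- *Formation robots:* one robot $O$, robots $X_a,Y_a$ for each variable, and a robot $G_{ab}$ for each ordered pair of variables, possibly equal. Their intended positions are
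$$X_a=O+\eta(x_a,0),\qquad Y_a=O+\eta(0,x_a),\qquad G_{ab}=O+\eta(x_a,x_b).\tag{1}$$
- *Partners:* one robot $A^\dagger$ for each formation robot $A$. Together they form a *pair*.
- *Anchors:* a robot $W_0$ with home $(0,0)$, and robots $W_j$ with homes $(\eta\nu_j,0)$ for $1\le j\le r+3$.

The two robots of each pair are separated by a *wall*. With $z=A-A^\dagger$, it requires
$$z_2<2\bar F(z_1/2).\tag{2}$$

A *link* names two robots and a closed set $E\subset\mathbb R^2$ that should contain their planar difference. Call a vector antidiagonal if it is a multiple of $(1,-1)$, and put
$$\Gamma_i=\{i\,\gamma(t)+(\eta\chi(t),0):t\in\mathbb R\}\qquad(i=1,2).$$
The links are the following.

- **(L1)** $X_a-O$ and $G_{ab}-Y_b$ are horizontal. $Y_a-O$ and $G_{ab}-X_a$ are vertical. $X_a-Y_a$ is antidiagonal.
- **(L2)** For a step $x_c=x_a+x_b$, the difference $X_c-G_{ab}$ is antidiagonal. For a step $x_c=f(x_a)$, the difference $G_{ac}-O$ lies in $\eta\cdot\mathrm{graph}(f)$.
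- **(L3)** For each signal $x_a$, the difference $G_{ua}-O$ lies in $\eta\cdot\{(u,x):|u|\ge1\text{ or }|x|\le H\}$. For each rule value $x_a$, the same holds with $0$ in place of $H$.
- **(L4)** $O-W_0\in\gamma(\mathbb R)$, $X_u-W_0\in\Gamma_1$ and $X_{w_j}-W_j\in\Gamma_1$. For each entry $y=y^b_j$, with $v=v^b_j$, also $G_{vy}-Y_y^\dagger\in\Gamma_2$.

### D. Queries and Bodies

The start $S_\nu$ and the target $T_\nu$ are obtained by taking $t=0$ and $t=6$ in the following recipe. Set $u$ and all entries of $y^b,v^b$ to $\chi(t)$, set $w_j=\chi(t)+\nu_j$, and run the program. Place $O$ at $\gamma(t)$ and the other formation robots according to (1). Place each partner at $A^\dagger=A-2\gamma(t)$ and each anchor at its home.

Both configurations satisfy all links. By Section III-B, they are rational affine functions of $\nu$. For a link, let $E^{\rm end}$ be the set of its differences in $S_\nu$ and $T_\nu$, as $\nu$ ranges over $[0,1]^{r+3}$.

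Imposing links exactly would leave no clearance. Each one is instead realized as a groove from which a robot can be lifted. Number the robots, and orient each link so that it constrains $q_i-q_j$ with $i>j$. Writing $q_i-q_j=(z,h)$ with $z\in\mathbb R^2$, require
$$h>\mathrm{dist}(z,E)-\max\{0,\ \rho-\mathrm{dist}(z,E^{\rm end})\}.\tag{3}$$
The last term gives $S_\nu$ and $T_\nu$ positive clearance.

Appendix B constructs bodies that are disjoint exactly when all inequalities (2) and (3) hold. They do not depend on $\nu$. The threshold $L$ is $2\ell$ times the number of pairs.

## IV. Analysis

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every counter machine, the construction above gives a team, a rational number $L$ and a constant $a>0$ as follows. Let $\mu$ be a machine configuration, let $n=\max(2,\|\mu\|_\infty)$, and let $N\in\mathbb N\cup\{\infty\}$ be the greatest length of a run from $\mu$. Then the query $(S_\nu,T_\nu)$ with $\nu=\mathrm{code}(n,\mu)$ satisfies*
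$$\frac{1}{a\,(n+N)^{C}}\ \le\ c^*-L\ \le\ \frac{a}{n+N}.$$
*In particular, the query is always feasible, and $c^*=L$ exactly when some run from $\mu$ is infinite.*

The proof first studies one pair. It then builds a trajectory from a run, and finally extracts a run from any trajectory of cost close to $L$. Throughout, $K=n+N$.

### A. The Cost of a Pair

**Lemma 1.** *Let $A,B$ be Lipschitz paths in $\mathbb R^3$ that start at height $0$. Suppose that $z=A-B$ runs from $2\gamma(0)$ to $2\gamma(6)$ and satisfies (2), with equality allowed. Then $|A|+|B|\ge2\ell$.*

*Suppose further that $|A|+|B|\le2\ell+\epsilon$ with $\epsilon\le1$, and put $\tau=z_1/2$. Then:*

1. *both heights are $O(\sqrt\epsilon)$, and $z=2\gamma(\tau)+O(\sqrt\epsilon)$, at all times;*
2. *$A_1$ never decreases by more than $O(\sqrt\epsilon)$;*
3. *over any time interval, $A_2-F(A_1)$ changes by $O(\sqrt\epsilon+\max|\tau-A_1|)$, with the maximum taken over that interval.*

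*Proof.* Let $\bar\tau$ be the running maximum of $\tau$, capped at $6$. Let $e$ be the unit tangent of $\gamma$ at $\bar\tau$, and let $d=z-2\gamma(\bar\tau)$. These functions are Lipschitz, and $d$ vanishes at both ends. Integration by parts gives
$$\int e\cdot\dot z=2\ell-\int\dot e\cdot d .$$
Wherever $\dot e\ne0$, one has $\tau=\bar\tau\in I$. There $d_1=0$, and $d_2\le0$ by (2). Since $\dot e_2\ge0$ and $\dot e_3=0$, it follows that $\dot e\cdot d\le0$. Hence
$$|A|+|B|-2\ell\ \ge\ \int\big(\|\dot A\|-e\cdot\dot A\big)+\int\big(\|\dot B\|+e\cdot\dot B\big).$$
Both integrands are nonnegative, which proves the lower bound.

Every vector $\xi$ satisfies $\big\|\xi-\|\xi\|e\big\|^2=2\|\xi\|(\|\xi\|-e\cdot\xi)$. By the Cauchy–Schwarz inequality,
$$\dot A=\|\dot A\|e,\qquad \dot B=-\|\dot B\|e$$
hold up to errors of $L^1$ norm $O(\sqrt\epsilon)$. This bounds the heights and proves (2.). It also shows that $\tau$ never decreases by more than $O(\sqrt\epsilon)$. Since $\tau$ ends at $6$, this gives $|\tau-\bar\tau|=O(\sqrt\epsilon)$.

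As $e_2=F'(\bar\tau)e_1$, the following identities hold up to errors of the same kind:
$$\big(z_2-2F(\tau)\big)^{\textstyle\cdot}=\big(F'(\bar\tau)-F'(\tau)\big)\dot z_1,\qquad \big(A_2-F(A_1)\big)^{\textstyle\cdot}=\big(F'(\bar\tau)-F'(A_1)\big)\dot A_1 .$$
The function $F'$ is Lipschitz and the paths have bounded length. Integration gives the rest of (1.) and (3.). $\square$

Item 3 is the lock: while $\tau=A_1$, changing the offset of $A$ from $\gamma$ costs extra length. The next lemma shows that small offsets can otherwise be changed for free.

**Lemma 2.** *There is an absolute constant $\eta_0>0$ as follows. Let $p:\mathbb R\to\mathbb R^2$ be $C^2$, constant for $t\le1$ and for $t\ge5$, with $\|p'\|,\|p''\|\le\eta_0$. Define*
$$\tau(t)=\Big(\frac{\sqrt t+p_2'(t)}{1+p_1'(t)}\Big)^2\ \text{ on }[1,5],\qquad \tau(t)=t\ \text{ elsewhere}.\tag{4}$$
*Then the paths $A=\gamma+p$ and $B=A-2\gamma(\tau)$ over $[0,6]$ have total length exactly $2\ell$.*

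*Proof.* For small $\eta_0$, the function $\tau$ is $C^1$-close to the identity. Since $F'(\tau)=\sqrt\tau$ on $I$, formula (4) gives
$$A'=(1+p_1')\,\gamma'(\tau),\qquad B'=(1+p_1'-2\tau')\,\gamma'(\tau).$$
The first coefficient is positive and the second is negative. Thus $\|A'\|+\|B'\|=2\tau'\|\gamma'(\tau)\|$, whose integral is $2\ell$. $\square$

### B. From a Run to a Trajectory

Take a run of length $N$, and index its configurations as $\mu^n,\mu^{n+1},\dots$. If it halts, repeat its last configuration forever. Note that $\|\mu^k\|_\infty\le Q+k$.

**Lemma 3.** *There are $C^3$ functions $y^0(u),y^1(u)$ on $\mathbb R$ whose first three derivatives are $O(1)$, with the following properties. Their entries are bounded by $H$ for $|u|\le1$ and equal $u$ for $|u|\ge2$. Let $|u|\le1$ and $w_j=u+\nu_j$, and let $v^b_j=u$ whenever $dy^b_j/du=0$. Then (R1)–(R3) hold, and (R4) holds unless $0<u<1/(K-\frac34)$.*

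*Proof.* For $k\ge n$, bank $(k-n)\bmod2$ holds $\mathrm{code}(k,\mu^k)$ while $|1/u-k|\le\frac34$. Each bank also holds its first code at all larger $u\le1$.

While $k+\frac34\le1/u\le k+\frac54$, this bank is scaled down to zero and then scaled up to $\mathrm{code}(k+2,\mu^{k+2})$. Each of the two stages takes half of the $u$-interval and uses a fixed monotone $C^3$ ramp. Scaling preserves content, so the bank is not live during either stage. A live bank is therefore locally constant and holds a configuration of the run. This gives the assertions about the rules.

The rewriting interval has length $\Omega(k^{-2})$ in $u$, and the codes have size $O(k^{-7})$. The first three derivatives are thus $O(1/k)$ there. Setting both banks to zero on $[-1,0]$ gives $C^3$ functions. Interpolation on $1\le|u|\le2$ completes them. $\square$

For $t\in[0,6]$, set $u=\chi(t)$ and $w_j=u+\nu_j$, and take the banks from Lemma 3. For each bank entry $y$, let $\tau_y$ be given by (4) with $p=(0,\eta\,y(\chi(t)))$. Set the corresponding entry $v$ to $\chi(\tau_y(t))$. If $dy/du=0$, then $\tau_y=t$ and so $v=u$, as Lemma 3 requires. Compute the remaining variables by the program.

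All variables are now $C^2$ functions of $t$, constant on either side of $[1,5]$. Their first two derivatives are bounded independently of the run and of $\eta\le1$. Fix $\eta$ so small that Lemma 2 applies to every offset in (1), and that all entries of $v^0,v^1$ lie in $[-2,2]$ when $|u|\le1$.

Move $O$ along $\gamma(t)$, the other formation robots by (1), and the partners as in Lemma 2. Keep the anchors at home. This planar motion joins $S_\nu$ to $T_\nu$ and costs exactly $L$.

It satisfies every link, except possibly the links (L3) for the values of (R4). Those values contain the factor $\max(u,0)^3$ and vanish unless $0<u<1/(K-\frac34)$. So the links are missed by at most some $\zeta_0=O(1/K)$, and only for $t\in[2,4]$. When $N=\infty$, one has $\zeta_0=0$.

It remains to create clearance. Take $\zeta\in(\zeta_0,\zeta_0+1]$ and let $\omega(t)=t(6-t)$. Raise robot $i$ to height $2i\zeta\omega(t)$, and add $\zeta\omega(t)$ to the second coordinate of every partner.

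For $0<t<6$, inequality (2) is then strict. In (3), one has $h\ge2\zeta\omega>\mathrm{dist}(z,E)$. At $t=0$ and $t=6$, inequality (2) holds because $F<\bar F$, and (3) reads $0>-\rho$.

These trajectories are collision-free and cost $L+O(\zeta)$. They stay in a cube that depends only on the machine, and an integer $M$ is chosen so that $\mathbb C_i$ contains it. Letting $\zeta\downarrow\zeta_0$ proves the upper bound of Theorem 1.

### C. From a Trajectory to a Run

A planar configuration has *defect at most $\delta$* if:

- every anchor is within $\delta$ of its home;
- every pair difference $z$ is within $\delta$ of $2\gamma(z_1/2)$;
- every link difference is within $\delta$ of its set $E$.

From such a configuration, read off $t=O_1$ and the variables $x_a=(X_a-O)_1/\eta$. For each bank entry $y$, also read off $\tau_y=(Y_y-Y_y^\dagger)_1/2$.

**Claim 1.** *There is a rational $\delta_0>0$ such that the following hold whenever the defect is at most $\delta\le\delta_0$ and $|t-3|\le\frac34$.*

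1. *Up to $O(\delta)$, the equations (1) hold, $O=\gamma(t)$, $u=3-t$, $w_j=u+\nu_j$, and $v=\chi(\tau_y)$ for corresponding entries $v,y$.*
2. *Every rule value is $O(\delta)$.*
3. *Every link difference is farther than $\delta_0$ from $E^{\rm end}$.*

*Proof.* All equalities below are meant up to $O(\delta)$. The links (L1) give (1), and the first link of (L4) gives $O=\gamma(t)$. A point of $\Gamma_i$ is a Lipschitz function of its second coordinate, because $F^{-1}$ and $\chi$ are Lipschitz. The other differences in (L4) are
$$\gamma(t)+(\eta u,0),\qquad \gamma(t)+(\eta(w_j-\nu_j),0),\qquad 2\gamma(\tau_y)+(\eta v,0).$$
Comparing them with $\Gamma_1$ and $\Gamma_2$ proves item 1.

By (L2), each step of the program is correct. All steps are Lipschitz, so every variable has the value that the program computes from the signals. Since $|u|\le\frac34$, the links (L3) bound the signals by $H$ and make the outputs zero. This proves item 2, and shows that all variables have magnitude at most $P-1+O(\delta)$.

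Each difference in (L1)–(L3) has a coordinate equal to $\pm\eta$ times a variable. In $S_\nu$ and $T_\nu$ that variable has magnitude at least $P$, which leaves a gap of $\eta-O(\delta)$.

Each difference in (L4) has second coordinate $F(t)$ or $2F(\tau_y)$. Here $t\in(1,5)$, and $\tau_y\in(1,5)$ because $|\chi(\tau_y)|<P+1$. In $S_\nu$ and $T_\nu$ these parameters are $0$ or $6$. As $F'\ge\frac34$, item 3 follows for small $\delta_0$. $\square$

Fix $\rho=\delta_0/2$. The next lemma, proved in Appendix A, says that signals which nearly obey the rules cannot pass the halting time.

**Lemma 4.** *Let $N<\infty$. Suppose that a continuous path of signals satisfies the following.*

- *(a) All rule values, and all numbers $w_j-u-\nu_j$, have magnitude at most $\delta$.*
- *(b) The signal $u$ starts at or above $\frac12$, ends at or below $0$, and never increases by more than $\delta$.*
- *(c) Over any interval, each $y^b_j$ changes by $O(\delta+\max|v^b_j-u|)$.*

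*Then $\delta=\Omega(K^{-C_0})$ for an absolute constant $C_0$.*

Consider a collision-free trajectory of finite cost $L+\epsilon$, parametrized so that it is Lipschitz. By Lemma 1, each pair costs at least $2\ell$. Hence $\epsilon\ge0$, which settles the case $N=\infty$. Moreover, each pair costs at most $2\ell+\epsilon$, and each anchor moves at most $\epsilon$.

Let $N<\infty$. It may be assumed that $\epsilon$ is below a small constant. All heights are $O(\sqrt\epsilon)$. By (3) and Lemma 1, the planar projection has defect at most $\rho+O(\sqrt\epsilon)\le\delta_0$.

Restrict attention to a time interval in which $t=O_1$ goes from $\frac94$ to $\frac{15}4$ and stays between these values. By item 3 of Claim 1, the last term of (3) vanishes throughout this interval. The defect is therefore only $O(\sqrt\epsilon)$.

Apply Claim 1 again with this smaller defect. It gives hypothesis (a) of Lemma 4 with $\delta=O(\sqrt\epsilon)$. Together with item 2 of Lemma 1, applied to the robot $O$, it gives (b).

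For (c), consider $A=Y_y$. By Claim 1,
$$A_1=t+O(\sqrt\epsilon),\qquad A_2-F(A_1)=\eta y+O(\sqrt\epsilon).$$
The function $\chi$ is monotone with slope $-1$ on $[t-\frac14,t+\frac14]$, and $\tau_y$ is bounded. Hence
$$|\tau_y-t|=O(|\chi(\tau_y)-\chi(t)|)=O(|v-u|+\sqrt\epsilon).$$
Item 3 of Lemma 1 now gives (c). Lemma 4 yields $\epsilon=\Omega(K^{-2C_0})$, which completes the proof of Theorem 1. $\square$

### D. Limits on Planners

The last part of the next theorem uses a hardness assumption.

**Assumption E.** Some language is accepted by a nondeterministic Turing machine in simultaneous polynomial time and linear space, yet for some $\kappa>0$ it cannot be decided in deterministic time $O(2^{\kappa m})$ on inputs of length $m$.

The assumption holds if elliptic-curve discrete logarithms require time exponential in the input length. Indeed, a logarithm below a given bound can be guessed and checked in polynomial time and linear space, and binary search then recovers it.

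**Theorem 2.** *The following hold for teams of semialgebraic bodies translating in $\mathbb R^3$.*

1. *There are a team and a rational $L$ for which it is undecidable whether a given feasible query has $c^*\le L$.*
2. *For the same team, computing $c^*$ within $2^{-b}$, given a query and $b$ in unary, is PSPACE-hard.*
3. *Under Assumption E, for every $\alpha$ there is a team for which no deterministic algorithm computes $c^*$ within $\epsilon$ in time $\epsilon^{-\alpha}$ times a polynomial in the query length.*

*Proof.* The query in Theorem 1 is computable in polynomial time from $\mu$ written in binary. Some deterministic counter machine has an undecidable halting problem [16]. Applying Theorem 1 to it proves item 1.

The other items use the standard storage of a stack in a counter [16]. A push or pop is a multiplication or division by a constant. On a stack of $s$ symbols it takes $2^{O(s)}$ counter steps.

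For item 2, simulate a polynomial-space decider for a PSPACE-complete language, with its tape stored as two stacks. Let the counter machine loop forever on acceptance and halt on rejection. Accepted inputs give $c^*=L$. Rejected inputs of length $m$ give $n+N\le2^{\mathrm{poly}(m)}$, and hence $c^*\ge L+2^{-\mathrm{poly}(m)}$. Polynomially many bits distinguish the two cases. One counter machine can contain this program and that of item 1, with the initial state selecting between them.

For item 3, take a one-tape machine as in Assumption E, clocked so that all its runs stop in polynomial time. Cut the tape into $D$ blocks of $O(m/D+1)$ cells. Store each block as two stacks with bottom markers, and keep the index of the block under the head in the finite state. Again loop on acceptance and halt on rejection.

On rejected inputs, $n+N\le2^{\kappa'm/D}\,\mathrm{poly}(m)$, where $\kappa'$ does not depend on $D$. By Theorem 1, accuracy $\epsilon=2^{-C\kappa'm/D}/\mathrm{poly}(m)$ decides the language. The supposed algorithm would do so in time $2^{\alpha C\kappa'm/D}\,\mathrm{poly}(m)$. Since $C$ is absolute, choosing $D>\alpha C\kappa'/\kappa$ contradicts Assumption E. $\square$

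**Remark.** Items 2 and 3 also limit planners that output a rational piecewise-linear trajectory of cost at most $c^*+\epsilon$, because its length can be approximated in polynomial time. They apply even to planners designed for the one team in question. For randomized planners, use the randomized versions of the complexity assumptions.

## V. Discussion

For general semialgebraic robots, the convergence guarantee of [1] cannot be replaced by a procedure that decides whether the optimum meets a given budget. Under Assumption E, the exponent of convergence must also depend on the team. Neither statement prevents approximating $c^*$ to any prescribed accuracy.

The threshold has a direct meaning. By Lemmas 1 and 2, $L$ is the optimum obtained when each pair and each anchor is planned separately. It is thus undecidable whether coordinating these small groups costs anything at all.

Curved surfaces are necessary for undecidability. For translating polyhedra, the free space is a finite union of relatively open convex polyhedra. Any trajectory can be shortened to use at most one segment in each, so comparing $c^*$ with $L$ is a decidable sentence about the reals.

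The teams constructed here are large, and their bodies are non-convex and designed for the purpose. The proof does not cover discs, convex bodies or a single robot, and it does not determine the smallest team for which total path length is undecidable.

## Appendix

### A. Proof of Lemma 4

Assume $\delta\le1$. Say that a rule *applies firmly* if $u\ge1/(2K)$, the bank in its hypothesis has scale at least $(2K)^{-8}$, and its other hypotheses hold with margin $1/20$ before denominators are cleared.

In that case every hypothesis polynomial and every cleared denominator is at least $K^{-C_1}$, for an absolute constant $C_1$. By (a), the conclusion of a firmly applying rule (R1)–(R3) holds in each entry up to an error
$$\beta=O(K^{C_2}\sqrt\delta),$$
where $C_2$ is absolute. The square root accounts for the product of two alternatives at a branching state. Take $\beta\ge\delta$, and large enough that a firm application of (R4) implies $\beta\ge1$.

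Suppose that $K^{10}\beta$ is smaller than a sufficiently small constant. It suffices to derive a contradiction. One estimate is used repeatedly. If a bank has scale $\Omega(K^{-8})$ and content $O(K)$, then changing its entries by $O(\beta)$ changes its content by $O(K^9\beta)$.

For $n\le s\le K$, let $\theta_s$ be the first time at which $u=1/s$. These times exist and increase with $s$. By (b), between $\theta_s$ and $\theta_{s+1/2}$,
$$s-O(K^2\delta)\ \le\ 1/u\ \le\ s+\tfrac12 .\tag{5}$$

The following statement is proved by induction on $k$, until a halting configuration appears:

> There are legal successive configurations $\mu^n=\mu,\dots,\mu^k$ such that, at time $\theta_k$, bank $b=(k-n)\bmod2$ has scale at least $k^{-8}/2$ and content within $(k-n+1)\cdot O(K^9\beta)$ of $(k,\mu^k)$.

The implied constant is the same for all $k$, so this error stays below $1/100$.

*Start.* At $\theta_n$, the input bank is within $\delta$ of $\mathrm{code}(n,\mu)$. Rule (R1) applies firmly and gives the statement for $k=n$.

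*Holding.* Let $\mu^k$ be non-halting, so that $k<K$. Follow the path from $\theta_k$ to $\theta_{k+1/2}$, for as long as bank $b$ has scale at least $(2K)^{-8}$ and content within $1/50$ of $(k,\mu^k)$. By (5), rule (R2) applies firmly during this time. By (c), the entries of the bank have moved only by $O(\beta)$ since $\theta_k$. Both conditions thus remain strict, and by continuity they persist until $\theta_{k+1/2}$.

*Transfer.* Let $(\tilde k,\tilde\mu)$ be the content of bank $b$ at $\theta_{k+1/2}$. Rule (R3) applies firmly, with the state and test outcome of $\mu^k$. Hence the other bank is within $\beta$ of $\mathrm{code}(\tilde k+1,\tilde\mu+\Delta)$ for a legal step $\Delta$. Put $\mu^{k+1}=\mu^k+\Delta$. The step is a translation of the content, so the earlier error is not amplified, and only $O(K^9\beta)$ is added. The new scale is at least $0.9\,(k+1)^{-8}$.

The holding argument now applies to the other bank from $\theta_{k+1/2}$ to $\theta_{k+1}$. This completes the induction step.

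Every run halts within $N$ steps, so some $\mu^k$ with $k\le K$ is in state $1$. At $\theta_k$, rule (R4) applies firmly, which is a contradiction. Therefore $K^{10}\beta=\Omega(1)$, and $\delta=\Omega(K^{-2C_2-20})$. $\square$

### B. Shapes of the Bodies

Each inequality (2) or (3) has the form $h>g(z)$, where $(z,h)\in[-2M,2M]^3$ is the difference $q_i-q_j$ of two positions. For a wall, the difference is $A^\dagger-A$, and the second axis plays the role of $h$.

The function $g$ is semialgebraic with rational data. By truncating its values, without changing it on $[-2M,2M]^2$, it can be made bounded and $\Lambda$-Lipschitz on $\mathbb R^2$ for an integer $\Lambda\ge1$. Choose an integer $U>10(M+\sup|g|)$. Give robot $j$ a block and robot $i$ a cone:
$$\{(z,h):\|z\|_\infty\le3M,\ -U\le h\le g(z)\},\qquad \{(z,h):\Lambda\|z\|\le h\le U\}.$$

Suppose that the cone is displaced by $(z,h)$ relative to the block. If $h\le g(z)$, its tip lies in the block. If $h>g(z)$, the Lipschitz bound puts the whole cone strictly above the graph of $g$. The two parts are therefore disjoint exactly when the inequality holds.

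Place the parts for different inequalities at widely separated sites. Join the parts of each robot by thin polyhedral rods, which leave cones from the top and blocks from the bottom. These attachment points are farther than $4M$ from the opposing part. In three dimensions, the rods can be routed at distance greater than $4M$ from everything that belongs to another robot.

Relative displacements have norm at most $2\sqrt3M<4M$, so no further collisions arise. The resulting bodies are compact, connected and semialgebraic, and their free space is given exactly by (2) and (3). $\square$
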